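# The vehicle routing problem with flexible time windows: doubly logarithmic bounds on the required speedup

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much traveling times must be shortened so that a polynomial time algorithm can serve all $n$ customers of a feasible routing instance with time windows. Distances form a symmetric metric of diameter $D$, and there are no capacities or service times. For one vehicle and windows of length at least $\ell>0$, we give a randomized algorithm that meets every window with speedup $O(\log\log n+\log(2+D/\ell))$. Hence speedup $O(\log\log n)$ suffices for arbitrary windows if services may be late by $D/\mathrm{polylog}\,n$. The same speedup suffices for any number of vehicles if services may be late by a fixed fraction of $D$. Conversely, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{O(\log n)})$, speedup $(\log\log n)^c$ does not suffice for some $c>0$, even for one vehicle, windows of length at least $24D$, and lateness $D$. Under the same assumption, inventory routing cannot be approximated within $(\log\log n)^c$, which matches its known approximation ratio up to the exponent.

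*Keywords:* Approximation algorithm; Flexible traveling time; Hardness of approximation; Inventory routing; Time windows

## 1. Introduction

The *vehicle routing problem with time windows* asks for routes on which a fleet serves every customer within a prescribed time interval. Deciding feasibility is NP-complete even for one vehicle, so practical methods relax the constraints. Hashimoto, Ibaraki, Imahori and Yagiura [12] proposed relaxing both the windows and the traveling times. They observed that small violations can save considerable distance, or a whole vehicle. Their algorithm optimizes the start times on a fixed route, but finds the routes by local search. This leaves open how much flexibility is needed to find routes with a guarantee.

Frederickson and Wittman [8] call the problem of minimizing the speed of one vehicle the *speeding deliveryman problem*. They give constant factor approximations when the window lengths lie in a bounded range. Gao et al. [9] obtain guarantees that depend logarithmically on the window lengths. For maximizing the number of served customers, see [2] for algorithms and [6,10] for hardness results.

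In the related *inventory routing problem*, a tour is chosen for every day and the total cost is minimized. Bosman and Olver [4], improving on [19], gave an $O(\log\log n)$-approximation. Their bound concerns the sum of the tour lengths, whereas a speed limit constrains every tour. The existence of a constant factor approximation is listed as a long-standing open question in [15].

In this paper we consider symmetric metric distances of diameter $D$, without capacities or service times. Suppose that services may be late by $\varepsilon D$, for a fixed $\varepsilon\in(0,1]$. We show that the speedup required by randomized polynomial time algorithms is then $(\log\log n)^{\Theta(1)}$, assuming $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(n^{O(\log n)})$. For one vehicle, $\varepsilon$ may be as small as $1/\mathrm{polylog}\,n$. No lateness is needed if all windows have length at least $\varepsilon D$.

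Under the same assumption, $(\log\log n)^{\Theta(1)}$ is also the best approximation ratio for inventory routing, and for the number of vehicles when all windows have length at least $24D$. We know of no published superconstant lower bound for these problems. Nor do we know of a sublogarithmic speed guarantee for windows of widely varying lengths.

Section 3 proves the lower bound. It builds a metric in which every short route is nearly straight at most scales, an idea suggested by Jones's traveling salesman theorem [13] and by Laakso spaces [14]. Its combinatorial part uses ideas from covering reductions [5,16] and the minimax proof of the dense model theorem [11,20].

Section 4 gives the algorithm. As in [4], we align the windows, sample $O(\log\log n)$ tours and repair the result. The new ingredient spreads the repairs evenly over time. It uses a shifting argument in the spirit of [21], and the local lemma in a manner reminiscent of [3].

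## 2. Problem

Let $V=\{0,1,\ldots,n\}$, where $0$ is the depot and $n\ge4$. The rational distances $d_{ij}\ge0$ are symmetric and satisfy the triangle inequality. Customer $i$ has a window $[t_i^{\rm r},t_i^{\rm d}]\subseteq[0,H]$. We write

$$D=\max_{i,j}d_{ij}>0,\qquad \ell=\min_i\,(t_i^{\rm d}-t_i^{\rm r}).$$

A *schedule* for $m$ vehicles consists of $m$ routes that together contain every customer once, and a start time $s_i$ for every customer. Each route leaves the depot at time $0$ and returns to it.

The schedule has *speed* $\alpha\ge1$ if $s_j-s_i\ge d_{ij}/\alpha$ for consecutive stops $i,j$ of a route, including the depot. It has *lateness* $\tau$ if $t_i^{\rm r}\le s_i\le t_i^{\rm d}+\tau$ for all $i$ and all vehicles return by time $H+\tau$. These conditions correspond to the model of [12] with cost functions taking the values $0$ and $+\infty$.

An instance is *feasible for $m$ vehicles* if it has a schedule for $m$ vehicles with speed $1$ and lateness $0$. We write $[R]=\{0,\ldots,R-1\}$.

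## 3. Hardness

**Theorem 3.1.** *For every sufficiently large integer $K$, a 3SAT formula of size $n_0\ge2$ can be converted, deterministically and in time $n_0^{\exp(K^{O(1)})}$, into an instance with $\ell\ge24D$ and the following properties.*

1. *If the formula is satisfiable, the instance is feasible for one vehicle.*
2. *Otherwise, every schedule for $m$ vehicles with speed $\alpha$ and lateness $D$ satisfies $m\alpha\ge K/76$.*

### 3.1. Covering by straight trips

Let $\Gamma$ be a finite abelian group with a translation invariant metric $\delta$. A *request* is a pair $(x,w)\in[R]^\nu\times\Gamma$, with *position* $x$ and *mark* $w$. A *trip* is a set of requests whose positions are collinear and whose marks have pairwise distance less than $1$. An *axis line* consists of the $R$ grid points that agree in all coordinates but one. There are $\nu R^{\nu-1}$ axis lines.

The following lemma is proved in Appendix A.

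**Lemma 3.1.** *For large $K$ there is $E=\exp(K^{O(1)})$ such that, from a formula of size $n_0\ge2$, one can compute in time $n_0^E$ positive integers $\nu,R,Q\le E$ and $M\le n_0^E$, a group $\Gamma$ of order at most $n_0^E$, a metric $\delta$ as above with non-zero values in $[1/Q,1]$, and a set $P$ of requests, with the following properties.*

1. *If the formula is satisfiable, there are functions $\psi_{\lambda,t}:\lambda\to\Gamma$, for every axis line $\lambda$ and $t\in[M]$, each of total variation at most $1$ along $\lambda$. Every $(x,w)\in P$ satisfies $\psi_{\lambda,t}(x)=w$ for some $\lambda\ni x$ and some $t$.*
2. *Otherwise, $P$ cannot be covered by $KM\nu R^{\nu-1}$ trips.*

A vehicle need not move in straight lines. We therefore place copies of $P$ at many scales. A straight route can work at all scales simultaneously, while the costs of turning at different scales add up.

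### 3.2. Construction of the instance

Let $\theta=\frac12(2\nu R)^{-3}$. Three non-collinear points $x,y,z\in[R]^\nu$ satisfy

$$\|x-y\|+\|y-z\|-\|x-z\|\ge2\theta. \tag{1}$$

Indeed, their triangle has area at least $1/2$. By Heron's formula, 16 times its squared area is the product of the left side of (1) and three factors, each at most $3\nu R$.

Put

$$L=R/\theta,\qquad S=4QR,\qquad N=S^L,\qquad \Gamma'=\Gamma\times\mathbb Z_N^\nu .$$

Let $\delta'((w,b),(w',b'))$ be $\delta(w,w')$ if $b=b'$, and $1$ otherwise. Customers are located at points $(z;w_0,\ldots,w_{L-1})\in\mathbb Z_N^\nu\times(\Gamma')^L$, and we call $z$ the position. The distance between two such points is

$$\min\Big\{N,\ \|z-z'\|+\theta\sum_{j\in[L]}S^j\delta'(w_j,w_j')\Big\}, \tag{2}$$

where $\|z-z'\|$ is the Euclidean distance on the torus. The depot has distance $N$ from all these points. Thus $D=N$.

Let $\mathcal A$ be the set of points $a=\sum_{j\in[L]}S^ja^{(j)}$ in which each digit vector $a^{(j)}\in[S]^\nu$ has coordinate sum divisible by $S$. Every axis line of the torus contains exactly one point of $\mathcal A$.

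A *day* is a tuple $(i,t,a,\gamma)\in[\nu]\times[M]\times\mathcal A\times(\Gamma')^L$. Let $T$ be the number of days. We sort the days lexicographically by $(\gamma_0,a^{(0)},\gamma_1,a^{(1)},\ldots)$ and give them consecutive time intervals of length $24N$, so that $H=24NT$.

A *class of level $j$* is the set of days with given $a^{(0)},\ldots,a^{(j-1)}$ and $\gamma_0,\ldots,\gamma_j$. Its days are consecutive.

A *copy of level $j$* is specified by such a class, a box index $b\in[N/(RS^j)]^\nu$, and arbitrary $w_{j+1},\ldots,w_{L-1}\in\Gamma'$. For each $(x,w)\in P$, the copy has a customer with

$$z=\sum_{l<j}S^la^{(l)}+S^j(Rb+x),\qquad w_0=\cdots=w_{j-1}=0,\qquad w_j=\gamma_j+(w,b), \tag{3}$$

and the specified later coordinates. Its window is the union of the days of the class.

A class of level $j$ has $\nu M(N/S^j)^{\nu-1}|\Gamma'|^{L-1-j}$ days and $(N/(RS^j))^\nu|\Gamma'|^{L-1-j}$ copies. Hence

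$$M\nu R^{\nu-1}\cdot(\text{number of copies of level }j)=\frac{TN}{RS^j}. \tag{4}$$

The numbers of days and customers are at most $n_0^{E^{O(1)}}$.

### 3.3. Short tours for a satisfiable formula

**Lemma 3.2.** *If the formula is satisfiable, there are closed tours from the depot, one per day and each of length at most $6N$, that visit every customer on a day of its window.*

**Proof.** On day $(i,t,a,\gamma)$ the vehicle goes to position $a$ and travels once around the torus in direction $i$. Whenever $z\equiv a\pmod{S^j}$, we write $z$ as in (3) and set

$$w_j=\gamma_j+(\psi_{\lambda,t}(x),b),$$

where $\lambda$ is the axis line of direction $i$ through $x$. This value is kept until the next such position. After all updates at $z$, for every $j$ with $z\equiv a\pmod{S^j}$, the vehicle makes an excursion that sets $w_0,\ldots,w_{j-1}$ to $0$ and then restores them.

The two depot legs cost $2N$, and the motion on the torus costs $N$. Coordinate $j$ has variation at most $2$ for each of the $N/(RS^j)$ boxes on the line. The updates therefore cost at most $2\theta LN/R=2N$. An excursion of level $j$ costs at most $4\theta S^{j-1}$, and there are $N/S^j$ of them. All excursions thus cost at most $4\theta LN/S\le N$.

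Now consider the customer (3). Choose $\lambda$ and $t$ with $\psi_{\lambda,t}(x)=w$, and let $i$ be the direction of $\lambda$. Let $a$ be the point of $\mathcal A$ on the torus line of direction $i$ through $z$. Its first $j$ digit vectors agree with those of the customer's class outside coordinate $i$, and by the sum condition also in coordinate $i$.

Take $\gamma_0,\ldots,\gamma_j$ from the class. For $l>j$, the vehicle's value of $w_l-\gamma_l$ at $z$ does not depend on $\gamma$. We can therefore choose $\gamma_l$ so that $w_l$ is the customer's coordinate. The resulting day belongs to the class, and its excursion of level $j$ at $z$ visits the customer. □

### 3.4. Decomposition of a route into trips

**Lemma 3.3.** *Consider a sequence of customers whose windows contain a common day, and let $\Lambda$ be the length of the path through it. For each $j$, its customers of level $j$ can be partitioned into $t_j$ sets, each a trip within one copy, so that*

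$$\theta\sum_jS^jt_j\le N+3\Lambda .$$

**Proof.** We may cut the sequence at every step of length $N$, since that step pays for the additional term $N$. So we assume that the truncation in (2) is never active. Then $\Lambda=\Lambda_{\rm E}+\theta\sum_jS^jV_j$, where $\Lambda_{\rm E}$ is the Euclidean length and $V_j$ is the variation of coordinate $j$.

Let $\Pi_L$ be empty. For $j=L-1,\ldots,0$, let $\Pi_j^+$ be the subsequence consisting of $\Pi_{j+1}$ and all customers of level $j$. Obtain $\Pi_j$ from it by deleting every entry that has the same position as its predecessor. The two sequences have the same Euclidean length $\Phi_j$, and

$$0=\Phi_L\le\cdots\le\Phi_0\le\Lambda_{\rm E}.$$

Because of the common day, all positions in $\Pi_{j+1}$ are congruent modulo $S^{j+1}$. Hence $\Pi_{j+1}$ has at most $1+\Lambda_{\rm E}/S^{j+1}$ entries.

A *run* is a maximal block of consecutive entries of $\Pi_j^+$ that belong to one copy of level $j$. All customers of level $j$ in the sequence have the same class. A change of copy therefore changes the box index or some $w_l$ with $l>j$. It follows that the number of runs is at most

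$$2+\Lambda_{\rm E}/S^{j+1}+V_j+Q\sum_{l>j}V_l .$$

Within a run, merge consecutive entries of equal position into one stop. Call a stop a *bend* if it has two neighbors in the run and is not collinear with them. Let $\beta_j$ be the number of bends of level $j$.

We can choose $\beta_j/2$ or more bends that are pairwise non-adjacent. A box has side at most $N/4$, so (1) applies inside it, and deleting each chosen bend saves length at least $2\theta S^j$. The remaining sequence still contains $\Pi_{j+1}$. Thus

$$\theta S^j\beta_j\le\Phi_j-\Phi_{j+1}.$$

Cutting the runs at their bends gives collinear pieces. We cut again just before the variation of coordinate $j$ within a piece would reach $1$. This makes at most $V_j$ further cuts, and all pieces are now trips. Therefore

$$t_j\le2+\Lambda_{\rm E}/S^{j+1}+2V_j+Q\sum_{l>j}V_l+\beta_j .$$

Multiply by $\theta S^j$ and sum over $j$. Since $2\theta\sum_jS^j\le N$, $\theta L\le S$ and $Q\sum_{j<l}S^j\le S^l$, the result is at most $N+2\Lambda_{\rm E}+3\theta\sum_jS^jV_j$. □

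**Proof of Theorem 3.1.** Round every distance up to a multiple of $\theta/Q$. This preserves $D$ and the triangle inequality, and at most doubles each distance. The tours of Lemma 3.2 now have length at most $12N$, which proves property 1. Lemma 3.3 remains valid because no distance decreases.

Suppose that the formula is unsatisfiable. Consider any family of sequences as in Lemma 3.3 that covers all customers. By Lemma 3.1 and (4), it yields at least $KTN/(RS^j)$ trips of level $j$. Since $\theta L=R$, summing over the sequences gives

$$\sum(N+3\Lambda)\ge KTN. \tag{5}$$

In a schedule with lateness $N$, every customer is served during a day of its window or within time $N$ after that day. Grouping the customers by vehicle and by this day gives at most $mT$ sequences, each of length at most $25N\alpha$. By (5), $m(1+75\alpha)\ge K$, which proves property 2. □

**Corollary 3.1.** *There is $c>0$ such that, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{O(\log n)})$, no randomized polynomial time algorithm does either of the following.*

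1. *Given an instance with $\ell\ge24D$ that is feasible for one vehicle, it finds a schedule with lateness $D$ and $m\alpha\le(\log\log n)^c$.*
2. *It approximates inventory routing with general holding costs [4] within $(\log\log n)^c$, where $n$ counts customers and days.*

**Proof.** Take $K=\lfloor(\log\log n_0)^{2c}\rfloor$ with $c$ small. The reduction then takes time $n_0^{O(\log n_0)}$, so $\log\log n=O(\log\log n_0)$. Statement 1 follows from Theorem 3.1.

For statement 2, let each customer have a demand on the last day of its window. Let the holding cost be zero for deliveries inside the window and prohibitive for earlier ones. The optimal total tour length is at most $12NT$ for a satisfiable formula. By (5), it is at least $(K-1)NT/3$ otherwise. □

Taking $K$ constant shows that deterministic polynomial time algorithms achieve no constant bound in either statement unless $\mathrm P=\mathrm{NP}$.

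## 4. Polynomial time algorithm

**Theorem 4.1.** *Given an instance with $\ell>0$ that is feasible for $m$ vehicles, one can find in expected polynomial time a schedule with lateness $0$ and*

1. *one vehicle and speed $O(\log\log n+\log(2+D/\ell))$, if $m=1$;*
2. *$m$ vehicles and speed $O(\log\log n)$, if $\ell\ge\varepsilon D$ for a fixed $\varepsilon>0$;*
3. *$O(m\log\log n)$ vehicles and speed $1$, if $\ell\ge24D$.*

Adding $\varepsilon D$ to all deadlines and to $H$ gives the following result for arbitrary windows.

**Corollary 4.1.** *Let $0<\varepsilon\le1$. For an instance feasible for one vehicle, one can find in expected polynomial time a one-vehicle schedule with lateness $\varepsilon D$ and speed $O(\log\log n+\log(1/\varepsilon))$. For fixed $\varepsilon$, the same holds with any number $m$ of vehicles in place of one.*

We first solve the following *slot problem*. There are slots $J\in[T]$, each with an *anchor* $a_J\in V$ and a *budget* $b_J\in[1,\Delta]$. Each customer $v$ has an interval $I_v$ of slots. A *$J$-tour* is a closed walk through $a_J$ that serves only customers $v$ with $J\in I_v$.

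**Theorem 4.2.** *Suppose that there are $J$-tours of length at most $b_J$, one per slot, that serve all customers. Then such tours with lengths $O(\log(\Delta\log(nT)))\,b_J$ can be found in expected polynomial time.*

Throughout the proof, $h=\lceil\log_2(nT)\rceil+1$ and $g=20h$.

### 4.1. Candidate tours

**Lemma 4.1.** *Under the assumption of Theorem 4.2, one can compute for each slot $J$ a list of $g$ $J$-tours of length at most $b_J$, called candidates, such that each customer lies on between $g/10$ and $g$ candidates.*

**Proof.** Bansal et al. [2] give a 3-approximation for maximizing the number of points visited by a walk with given ends and a given length bound. This yields a 4-approximation for the $J$-tour of length at most $b_J$ with maximum weight. To see this, discard the customers that no such tour can serve, round the weights down to multiples of $1/(4n)$ times the largest weight, and duplicate customers accordingly.

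Start with unit weights and perform $g$ rounds. In a round, go through the slots and choose for each an approximately heaviest tour on the customers not yet served in that round. Comparing each choice with the assumed tour of its slot shows that the served weight is at least a quarter of the unserved weight. So at least a fifth of the total weight is served. We then halve the weights of the served customers.

The total weight falls by a factor of $0.9$ or better in each round. If $v$ is served in $c_v$ rounds, then $2^{-c_v}\le n(0.9)^g$. Hence $c_v\ge0.15g-h=g/10$. □

We next align the intervals as in [4]. A *dyadic block* is a set $\{k2^i,\ldots,(k+1)2^i-1\}$ with $0\le i<h$. Every $I_v$ is either a single slot, or the union of a suffix of one dyadic block and a prefix of the next. In the latter case, replace $I_v$ by the part containing more of the candidates of $v$, and delete $v$ from its other candidates. Each customer still lies on at least $g/20$ candidates.

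Customers form a *group* if they have the same block and the same side, prefix or suffix. The intervals of a group are nested. We order each group so that earlier customers have smaller intervals. A candidate meets at most $2h$ groups.

### 4.2. Packets and sponsors

We will select a few candidates per slot and reach the missed customers by detours. The next lemma prescribes where the detours start, so that no candidate is responsible for too many of them. Put $\rho_i=2^{i-h}$ for $0\le i\le h$.

**Lemma 4.2.** *In expected polynomial time one can partition each group into packets of level $i$, for $i=0,\ldots,h$, and give every packet $X$ a customer $\operatorname{sp}(X)$, its sponsor, with the following properties. We write $\rho(X)=\rho_i$ for a packet of level $i$.*

1. *The packets of level $0$ are singletons and are their own sponsors. Every other packet is the union of one or two packets of the preceding level, its children.*
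2. *$I_{\operatorname{sp}(X)}\subseteq I_v$ for all $v\in X$.*
3. *A closed walk of length at most $(2h+4)\rho(X)$ through $\operatorname{sp}(X)$ and all of $X$ can be computed.*
4. *Every candidate $C$ satisfies $\sum_{X:\operatorname{sp}(X)\in C}\rho(X)\le72h^3\Delta$, where the sum ranges over all groups and levels.*

**Proof.** Fix a group. The *leader* of a packet is its earliest customer. With each packet $X$ we construct a probability distribution $\mu_X$ on the group. For a singleton it is the point mass at its customer.

Scan the packets of level $i$ in the order of their leaders. If the current leader is within distance $\rho_i$ of an existing center, its packet joins the cluster of one such center. Otherwise the leader becomes the center of a new cluster.

Let $X_1,X_2,\ldots$ be a cluster in scanning order. It produces the following packets of level $i+1$:

- the packet $X_1$, with the point mass at the center;
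- for $j\ge1$, the packet $X_{2j}\cup X_{2j+1}$, with the distribution $\frac12(\mu_{X_{2j-1}}+\mu_{X_{2j}})$. If $X_{2j}$ is last, it forms this packet alone.

Leaders in one cluster are within distance $2\rho_i$ of each other. By induction, a packet $X$ of level $i$ has a spanning tree of length at most $i\rho_i$. Also by induction, every customer in the support of $\mu_X$ is no later than the leader of $X$ and is within distance $2\rho_i$ of it. Any sponsor from this support therefore satisfies properties 2 and 3.

For a candidate $C$, let $M_i$ be the sum of $\mu_X(C)$ over the packets of level $i$ in the group. The centers are more than $\rho_i$ apart, so $C$ contains at most $\Delta/\rho_i$ of them. Each old distribution is used at most once, with coefficient $1/2$. Thus

$$M_{i+1}\le M_i/2+\Delta/\rho_i .$$

Since $\rho_0M_0\le1$, we obtain $\rho_iM_i\le1+2i\Delta$.

Draw the sponsors independently from the distributions $\mu_X$. The sum in property 4 has independent terms in $[0,1]$, and its mean is at most $2h(h+1)(1+2h\Delta)\le12h^3\Delta$. By the Chernoff bound it exceeds $72h^3\Delta$ with probability at most $2^{-72h^3}$. There are $gT$ candidates, so all satisfy property 4 with probability at least $1/2$. We repeat the draw until they do. □

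### 4.3. Selection of candidates

Let $U_J$ be the set of customers on the candidates of slot $J$. A customer is *missed* by a selection of candidates if it lies on none of them.

**Lemma 4.3.** *Let $\Lambda\ge g$. Let $(A_{yv})$ be a non-negative matrix, with at most $2^h$ rows $y$ and a column for each customer $v$, such that*

$$\sum_vA_{yv}\le\Lambda\ \text{ for all }y,\qquad\sum_y\sum_{v\in U_J}A_{yv}\le\Lambda\ \text{ for all }J.$$

*In expected polynomial time one can select $O(\log\Lambda)$ candidates per slot so that $\sum_{v\ \mathrm{missed}}A_{yv}<1$ for every row $y$.*

**Proof.** Put $c_{yJ}=\sum_{v\in U_J}A_{yv}$. A customer belongs to at most $g$ sets $U_J$, so $\sum_Jc_{yJ}\le\Lambda^2$. Call $J$ *heavy* for $y$ if $c_{yJ}\ge1/(16\Lambda^3)$, and *light* otherwise. A row has at most $16\Lambda^5$ heavy slots, and a slot is heavy for at most $16\Lambda^4$ rows.

Let $W_y$ be the set of customers with at least $g/40$ candidates in the heavy slots of $y$. Every other customer has at least $g/40$ candidates in the light slots. Let each slot draw $k$ of its candidates independently and uniformly, and define:

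- $F_y$, the sum of $A_{yv}$ over the customers in $W_y$ missed by the draws of the heavy slots;
- $G_y$, the sum of $A_{yv}$ over the other customers missed by the draws of the light slots.

Both have expectation at most $\Lambda e^{-k/40}$.

The event $F_y\ge1/2$ has probability at most $p=2\Lambda e^{-k/40}$, and shares variables with at most $256\Lambda^9$ other such events. Choose $k=O(\log\Lambda)$ so that $ep(256\Lambda^9+1)\le1$. Under this condition, the algorithmic local lemma of Moser and Tardos [18] finds in expected polynomial time an outcome with $F_y<1/2$ for all $y$.

Now make a second, independent draw. The mean of $G_y$ is at most $1/4$. Changing the draw of a light slot $J$ changes $G_y$ by at most $c_{yJ}$, and the squares of these bounds sum to at most $1/(16\Lambda)$. The bounded differences inequality [17] gives $\Pr[G_y\ge1/2]\le e^{-2\Lambda}$. Hence all $G_y$ are below $1/2$ with probability at least $1/2$, and we repeat the draw until they are.

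The union of the two selections has the required property. □

**Proof of Theorem 4.2.** We specify each row of the matrix as a linear form in the indicators of the missed customers. For each packet $X$ of level $h$, take the form $\mathbf 1[\operatorname{sp}(X)\text{ is missed}]$. For each slot $J$, take

$$\sum_{X:\operatorname{sp}(X)\in U_J}(2h+4)\rho(X)\sum_{X'\text{ child of }X}\mathbf 1[\operatorname{sp}(X')\text{ is missed}]. \tag{6}$$

There are at most $n+T\le2^h$ rows. By Lemma 4.2, each row sum is at most $g(4h+8)\cdot72h^3\Delta$.

A packet $X'$ contributes at most $g(4h+8)\rho(X')$ to the column of its sponsor. For level below $h$, this holds because the sponsor of its parent lies in at most $g$ sets $U_J$. For level $h$, the contribution is $1=\rho(X')$. By property 4 again, Lemma 4.3 applies with

$$\Lambda=g^2(4h+8)\cdot72h^3\Delta .$$

Concatenate the selected candidates of each slot at its anchor. No sponsor of level $h$ is missed. For each missed customer $v$, take the packet $X\ni v$ of lowest level whose sponsor is not missed. Its level is positive, and one of its children has a missed sponsor.

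For each packet obtained in this way, insert the walk of property 3 once, into a selected candidate containing its sponsor. By property 2, all its customers may be served in that slot. The total length inserted in slot $J$ is at most the value of (6), which is less than $1\le b_J$. All customers are now served, and $\log\Lambda=O(\log(\Delta h))$. □

### 4.4. From time windows to slots

**Proof of Theorem 4.1.** Consider $0$, $H$ and all window endpoints. Shorten every gap between consecutive values that exceeds $(n+24)D$ to this length. Feasibility is preserved, since the visits strictly inside such a gap can be rescheduled at intervals of $D$. A schedule for the new instance gives one for the old instance by stretching time. We may thus assume that $H=O(n^2D)$ and that all windows have length at least $\ell'=\min\{\ell,24D\}$.

*Statement 1.* Consider the closed intervals obtained by repeatedly halving $[0,H]$. Let $3J$ denote the interval concentric with $J$ and three times as long. Call $J$ *fine* if $|J|\le D$ and every window meeting $3J$ has length at least $6|J|$. The interval $[0,H]$ is not fine. The maximal fine intervals tile $[0,H]$, and we take them as slots.

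Their lengths lie between $\min\{D/2,\ell'/12\}$ and $D$. Adjacent slots differ in length by a factor of at most $2$. Indeed, if a neighbor of $J$ had length at most $|J|/4$, the triple of its parent would lie in $3J$, so that parent would be fine.

If $|J|>D/2$, let $a_J$ be the depot. Otherwise, since the parent of $J$ is not fine, some customer has a window of length less than $12|J|$ lying within time $15|J|$ of $J$. Let $a_J$ be this customer. A customer is the anchor of $O(1)$ slots of each length, so $T=O(n^2+n\log(2+D/\ell))$. Let $I_v$ consist of the slots contained in the window of $v$.

Fix a feasible schedule. It satisfies $d_{uv}\le|s_u-s_v|$ for all customers $u,v$. Consequently, the customers served during $J$ and its neighbors are within distance $18|J|$ of $a_J$, and they lie on a path of length at most $5|J|$. Likewise, $a_J$ is within distance $O(|J|)$ of the adjacent anchors, and of the depot if $J$ is first or last.

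If $v$ is served during $J$, its window has length at least $6|J|$, while $J$ and its neighbors have total length at most $5|J|$. The window therefore contains a neighbor of $J$, and we assign $v$ to that neighbor. This solves the slot problem with budgets $b_J=41|J|$.

After scaling, Theorem 4.2 applies with $\Delta=O(1+D/\ell)$. During slot $J$ the vehicle moves to $a_J$ and runs the computed $J$-tour. In the last slot it also returns to the depot. The required speed is as stated.

*Statements 2 and 3.* We may assume $m\le n$. Divide $[0,H]$ into periods of equal length $\lambda\in[\ell'/8,\ell'/4]$. Each period gives $m$ slots, one per vehicle, with the depot as anchor and budget $3\lambda+2D$. Let $I_v$ consist of the slots of the periods contained in the window of $v$.

As before, a customer served in one period can be assigned to a neighboring period of the same vehicle, and the budgets suffice. There are polynomially many slots and their budgets are equal. Theorem 4.2 gives tours of length $O((\lambda+D)\log\log n)$, which proves statement 2.

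If $\ell\ge24D$, then $3D\le\lambda\le6D$. Cut each tour into $O(\log\log n)$ paths of length at most $D$. A separate vehicle can serve each path from the depot and return within the period at speed $1$. This proves statement 3. □

In statement 3, feasibility is used only to ensure that the deterministic procedure of Lemma 4.1 succeeds. Taking the smallest $m$ for which it succeeds gives an $O(\log\log n)$-approximation of the minimum number of vehicles when $\ell\ge24D$.

## 5. Conclusion

We considered routing in symmetric metrics without capacities or service times, with lateness of a fixed fraction of the diameter. A speedup of $O(\log\log n)$ suffices to find routes in randomized polynomial time, and some positive power of $\log\log n$ is necessary unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{O(\log n)})$. The lower bound also applies to inventory routing.

Two questions remain open. One is whether the exponent in the lower bound can be raised to $1$. The other is whether the term $\log(2+D/\ell)$ can be removed for one vehicle when no lateness is allowed.

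## Appendix A. Proof of Lemma 3.1

### A.1. Parameters and marks

We use the following consequence of the PCP theorem [1] and Raz's parallel repetition theorem, as given in [7]. For $0<\xi<1/2$, a formula can be converted in time $n_0^{O(\log(1/\xi))}$ into a simple $r$-regular bipartite graph $(U,F)$, a label set $\mathbb Z_\sigma$, and a set of allowed label pairs for every edge. Here $r\ge2$ and $r,\sigma\le\xi^{-O(1)}$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, every labeling satisfies at most a fraction $\xi$ of them.

The graph in [7] has different degrees on its two sides. To make it regular, replace each vertex by as many copies as its degree, and each edge by a complete bipartite graph. Choosing a random copy of each vertex shows that the bound $\xi$ is preserved.

Put $\xi=K^{-5}$ and $p=1/(64K)$. Add labels that satisfy nothing until $p\sigma$ is an integer. Let $\mathcal T$ be the family of label sets of size $p\sigma$, and define

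$$k=\lceil4p^{-1}\ln(4\sigma)\rceil,\quad\nu=4k,\quad\zeta=\frac{\xi}{r\sigma^2},\quad Q=\lceil10/\zeta^2\rceil,\quad B=(2r)^Q,$$

$$q=\nu B\,9^\nu4^k,\qquad\mu=\frac1{q|\mathcal T|},\qquad\eta=\frac{(\mu/2)^{2k}}{16k(3Q)^\nu}.$$

These numbers and their reciprocals are at most $\exp(K^{O(1)})$. Since $\nu=O(K\log K)$, we have $128\nu^2\xi\le p^2$ for large $K$.

Greedily choose a coloring $\chi:U\to\mathbb Z_q$ in which distinct vertices within distance $Q$ have different colors. Then replace the graph by $q\sigma$ disjoint copies, one for each cyclic shift of the colors and each cyclic shift of the labels. The bound $\xi$ is preserved. In the satisfiable case, there is now a satisfying labeling in which every pair of a color and a label occurs at exactly $|U|/(q\sigma)$ vertices. Put $M=p|U|/q$, and split $F$ into perfect matchings $F_c$, $c\in[r]$.

Greedily choose vectors $\varphi(e)$, $e\in F$, in a binary vector space $\Gamma$ of size $O((|F|+1)^{2Q})$, so that any $2Q$ or fewer of them are linearly independent. The *generators* are the sums $\varphi(e)+\varphi(e')$ for adjacent edges $e,e'$. Let $\delta(w,w')=\min\{1,j/Q\}$, where $j$ is the least number of generators with sum $w-w'$, or infinity if there is no such sum.

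If $\delta(\varphi(e),\varphi(e'))<1$, we obtain a linear relation with at most $2Q$ terms, in which every vector must occur an even number of times. Hence $e$ and $e'$ are at distance less than $Q$ in the line graph. A trip with marks of the form $\varphi(e)$ therefore involves at most $B$ edges, and their distinct endpoints have distinct colors.

### A.2. A pseudorandom grid

Let $R$ be a multiple of $Q$, and divide $[R]^\nu$ into $Q^\nu$ equal cubes, called *cells*. A *template* gives each axis line $\lambda$ a *type* $(\chi(\lambda),T(\lambda))\in\mathbb Z_q\times\mathcal T$, and gives each cell an index in $[r]$. Let $c(x)$ be the index of the cell of $x$, and let $\lambda_i(x)$ be the axis line of direction $i$ through $x$.

Identify the lines of direction $i$ with their $\nu-1$ fixed coordinates. A *test* on these lines is a product $\prod_{j\ne i}\tau_j$ of 0–1 functions, where $\tau_j$ does not depend on coordinate $j$. Let $\mathcal K_i$ be the convex hull of the tests and their negatives. By multilinearity, it also contains all such products with $[0,1]$-valued factors.

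We require the following properties, in which expectations are uniform.

**(T1)** For every direction $i$, type $\omega$ and $\kappa\in\mathcal K_i$,

$$\big|\mathbb E_\lambda\big[(\mathbf 1[\lambda\text{ has type }\omega]-\mu)\max\{\kappa(\lambda),0\}\big]\big|\le\eta .$$

**(T2)** For every $c\in[r]$, all $i\ne j$, and all 0–1 functions $\tau_i,\tau_j$ on the grid that do not depend on coordinates $i$ and $j$, respectively,

$$\big|\mathbb E_x\big[(\mathbf 1[c(x)=c]-1/r)\,\tau_i(x)\tau_j(x)\big]\big|\le\zeta .$$

**(T3)** Put $\beta=3^\nu q^{-2k}$. For every straight line $\lambda$ through two grid points and every two distinct colors, at most $2\beta R$ grid points of $\lambda$ lie on at least $k$ axis lines of each of the two colors, not counting $\lambda$ itself.

Choose all types and indices independently and uniformly. We bound the failure probabilities by Hoeffding's inequality.

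For (T1), put $s=\lceil16/\eta^2\rceil$. By sampling, every $\kappa\in\mathcal K_i$ is within mean absolute distance $\eta/4$ of an average of $s$ signed tests. It suffices to obtain the bound $\eta/2$ for these averages. There are at most $2^{\nu R^{\nu-2}}$ tests, so the failure probability is at most

$$2\nu\mu^{-1}\,2^{s(1+\nu R^{\nu-2})}\exp(-\eta^2R^{\nu-1}/2).$$

For (T2), fix the offset of $x$ within its cell. It then suffices to treat functions of the cell. The failure probability is at most $2r\nu^2\,4^{Q^{\nu-1}}\exp(-2\zeta^2Q^\nu)<1/3$.

For (T3), distinct points of $\lambda$ involve disjoint sets of axis lines, and each point qualifies with probability at most $\beta$. The failure probability is at most $q^2R^{2\nu}\exp(-2\beta^2R)$.

For a suitable $R=\exp(K^{O(1)})$, all three bounds are below $1/3$. We can enumerate all templates and check the finite sufficient conditions just used in time $\exp(\exp(K^{O(1)}))$. We fix a template that passes.

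### A.3. The requests

Let $e=uv$ be an edge, and let $A,A'$ be disjoint sets of $k$ directions each. A tuple $(T_i)_{i\in A\cup A'}$ of members of $\mathcal T$ is *blocking* if every allowed pair $(a,b)$ of $e$ satisfies

$$a\in\bigcup_{i\in A}T_i\quad\text{or}\quad b\in\bigcup_{i\in A'}T_i .$$

The pair $(A,A')$ is a *witness* for $(x,e)$ if the lines $\lambda_i(x)$ have color $\chi(u)$ for $i\in A$, have color $\chi(v)$ for $i\in A'$, and their label sets form a blocking tuple. Let $P$ consist of all $(x,\varphi(e))$ such that $e\in F_{c(x)}$ and $(x,e)$ has a witness. We denote such a request by $(x,e)$.

Suppose that the formula is satisfiable, and take the labeling from Section A.1. For every axis line $\lambda$, exactly $M$ vertices $u$ have color $\chi(\lambda)$ and a label in $T(\lambda)$. For each of them, let $\psi_{\lambda,u}(x)$ be the mark of the edge of $F_{c(x)}$ at $u$. This function changes at most $Q-1$ times, by $1/Q$ each time. The blocking condition says that one of these functions attains each request. This proves property 1.

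### A.4. Unsatisfiable formulas

Suppose that the formula is unsatisfiable and that at most $KM\nu R^{\nu-1}$ trips cover $P$. For each trip, fix a straight line through two grid points that contains its positions.

A trip *buys* $(\lambda,u)$ if its line is the axis line $\lambda$, it contains a request whose edge has endpoint $u$, and $\chi(u)=\chi(\lambda)$. Each trip buys at most one pair. A request $(x,uv)$ is *stray* if it has a witness $(A,A')$ such that no pair $(\lambda_i(x),u)$ with $i\in A$ and no pair $(\lambda_i(x),v)$ with $i\in A'$ is bought.

The line of a trip containing a stray request is not among these $2k$ witnessing lines. By (T3), a trip contains at most $2B\beta R$ stray requests. Their total number $Z$ therefore satisfies

$$Z\le\frac{\nu B3^\nu}{32q}\,|U|R^\nu q^{-2k}. \tag{7}$$

We derive a larger lower bound in four steps.

*Step 1: Dense models.* For a vertex $u$, a direction $i$ and $T\in\mathcal T$, let $g_{u,T}(\lambda)$ indicate that the line $\lambda$ of direction $i$ has type $(\chi(u),T)$ and that $(\lambda,u)$ is not bought. By the minimax theorem and (T1),

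$$\min_{0\le f\le1}\ \max_{\kappa\in\mathcal K_i}\mathbb E[(g_{u,T}-\mu f)\kappa]=\max_{\kappa\in\mathcal K_i}\mathbb E\big[g_{u,T}\,\kappa-\mu\max\{\kappa,0\}\big]\le\eta .$$

Doing this for every direction gives a function $f_{u,T}$ from the axis lines to $[0,1]$ such that, on the lines of each direction $i$,

$$|\mathbb E[(g_{u,T}-\mu f_{u,T})\kappa]|\le\eta\qquad(\kappa\in\mathcal K_i). \tag{8}$$

Call $\lambda$ *free* for $u$ if $\mathbb E_Tf_{u,T}(\lambda)\ge1/2$. Let $b_{u,i}$ be the fraction of lines of direction $i$ that are bought with $u$. Applying (8) and (T1) with $\kappa=1$ and summing over $T$ gives

$$\mathbb E_\lambda[1-\mathbb E_Tf_{u,T}(\lambda)]\le qb_{u,i}+2\eta/\mu .$$

The average of $qb_{u,i}$ over $u$ and $i$ is at most $Kp=1/64$. Hence the fraction of pairs $(\lambda,u)$ that are not free is at most $1/32+4\eta/\mu\le1/16$.

From now on, choose $x$ uniformly and then $uv\in F_{c(x)}$ uniformly. Since $F_{c(x)}$ is a perfect matching, Markov's inequality shows that, with probability at least $3/4$, each of $u$ and $v$ has at least $2k$ free lines through $x$. In that case we can choose disjoint sets $A,A'$ of $k$ directions that are free for $u$ and $v$, respectively.

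*Step 2: Short lists.* If $\lambda$ is free for $u$, let

$$\mathcal L_u(\lambda)=\{a:\ \mathbb E_T[f_{u,T}(\lambda)\mathbf 1[a\in T]]<p/4\}.$$

Otherwise let this list be empty. For a free pair, put $y=p|\mathcal L_u(\lambda)|$. The hypergeometric variable $Y=|T\cap\mathcal L_u(\lambda)|$ has mean $y$ and variance at most $y$. The Cauchy–Schwarz inequality gives

$$y/4\ge\mathbb E_T[f_{u,T}(\lambda)Y]\ge y/2-\sqrt y/2 .$$

Thus every list has at most $4/p$ labels.

Say that $(x,uv)$ *agrees* if, for some $i\ne j$, the lists $\mathcal L_u(\lambda_i(x))$ and $\mathcal L_v(\lambda_j(x))$ contain an allowed pair. To bound the probability of this event, order all lists and pad them to length $4/p$. Fix $i\ne j$ and one list position for each side of the bipartite graph. For every $x$, these choices define a labeling, which satisfies at most a fraction $\xi$ of $F$.

For a fixed edge, the indicator that it is satisfied is a sum of at most $\sigma^2$ products $\tau_i\tau_j$ as in (T2). The random edge of $F_{c(x)}$ is therefore satisfied with probability at most $\xi+r\sigma^2\zeta=2\xi$. It follows that

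$$\Pr[(x,uv)\text{ agrees}]\le\nu^2(4/p)^2\cdot2\xi\le1/4 .$$

Call $(x,uv)$ *good* if it does not agree and has sets $A,A'$ as in Step 1. At least half of the $|U|R^\nu/2$ pairs are good.

*Step 3: Blocking tuples.* Fix a good pair and its sets $A,A'$. Put $u_i=u$ for $i\in A$ and $u_i=v$ for $i\in A'$. Draw the sets $T_i$ independently, with probabilities proportional to $f_{u_i,T_i}(\lambda_i(x))$.

A label outside $\mathcal L_{u_i}(\lambda_i(x))$ belongs to $T_i$ with probability at least $p/4$. So, with probability at least $1-2\sigma e^{-kp/4}\ge1/2$, the sets drawn for $A$ cover every label outside the lists of $A$, and likewise for $A'$. Since the pair does not agree, the tuple is then blocking. All $2k$ lines are free, and hence

$$\sum_{(T_i)\text{ blocking}}\ \prod_{i\in A\cup A'}\mu f_{u_i,T_i}(\lambda_i(x))\ge\tfrac12(2q)^{-2k}. \tag{9}$$

*Step 4: Counting stray requests.* Sum the left side of (9) over all $x$, all $uv\in F_{c(x)}$ and all pairs $(A,A')$. By Steps 2 and 3, the sum is at least $|U|R^\nu(2q)^{-2k}/8$.

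Fix a cell, an edge, $(A,A')$ and a blocking tuple. Replace the factors $\mu f_{u_i,T_i}$ by $g_{u_i,T_i}$ one at a time. When factor $i$ is replaced and $x_i$ is fixed, the product of the other factors and the indicator of the cell belongs to $\mathcal K_i$. Indeed, factor $j$ does not depend on coordinate $j$, and the indicator is a product of functions of single coordinates. By (8), each replacement changes the sum over $x$ by at most $\eta R^\nu$. The total change is at most

$$Q^\nu\cdot\frac{|U|}2\cdot3^\nu\cdot|\mathcal T|^{2k}\cdot2k\eta R^\nu=\frac{|U|R^\nu(2q)^{-2k}}{16}.$$

After the replacements, the sum counts only stray requests, each at most $3^\nu$ times. Therefore

$$Z\ge\frac{|U|R^\nu q^{-2k}}{16\cdot3^\nu4^k}.$$

By the choice of $q$, this is twice the upper bound (7). The contradiction proves property 2. □

## References

[1] S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy, Proof verification and the hardness of approximation problems, J. ACM 45 (1998) 501–555.

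[2] N. Bansal, A. Blum, S. Chawla, A. Meyerson, Approximation algorithms for deadline-TSP and vehicle routing with time-windows, in: Proc. STOC, 2004, pp. 166–174.

[3] N. Bansal, M. Sviridenko, The Santa Claus problem, in: Proc. STOC, 2006, pp. 31–40.

[4] T. Bosman, N. Olver, Improved approximation algorithms for inventory problems, in: Proc. IPCO, 2020; arXiv:1912.00101.

[5] I. Dinur, V. Guruswami, S. Khot, O. Regev, A new multilayered PCP and the hardness of hypergraph vertex cover, SIAM J. Comput. 34 (2005) 1129–1146.

[6] Directed $k$-tour, $k$-stroll, and orienteering: constant-factor approximations and the effect of time windows, preprint, arXiv:2612.20885, 2026.

[7] U. Feige, A threshold of $\ln n$ for approximating set cover, J. ACM 45 (1998) 634–652.

[8] G.N. Frederickson, B. Wittman, Approximation algorithms for the traveling repairman and speeding deliveryman problems, Algorithmica 62 (2012); arXiv:0905.4444.

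[9] J. Gao, S. Jia, J.S.B. Mitchell, L. Zhao, Approximation algorithms for time-window TSP and prize collecting TSP problems, in: Proc. WAFR, 2016.

[10] N. Garg, S. Khanna, A. Kumar, Hardness of approximation for orienteering with multiple time windows, in: Proc. SODA, 2021.

[11] W.T. Gowers, Decompositions, approximate structure, transference, and the Hahn–Banach theorem, Bull. London Math. Soc. 42 (2010) 573–606.

[12] H. Hashimoto, T. Ibaraki, S. Imahori, M. Yagiura, The vehicle routing problem with flexible time windows and traveling times, Discrete Appl. Math. 154 (2006) 2271–2290.

[13] P.W. Jones, Rectifiable sets and the traveling salesman problem, Invent. Math. 102 (1990) 1–15.

[14] T.J. Laakso, Ahlfors $Q$-regular spaces with arbitrary $Q>1$ admitting weak Poincaré inequality, Geom. Funct. Anal. 10 (2000) 111–123.

[15] R. Levi, G. Perakis, E. Zhang, Approximation algorithms for inventory problems with decomposable submodular ordering costs, arXiv:2607.21858, 2026.

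[16] C. Lund, M. Yannakakis, On the hardness of approximating minimization problems, J. ACM 41 (1994) 960–981.

[17] C. McDiarmid, On the method of bounded differences, in: Surveys in Combinatorics, Cambridge University Press, 1989, pp. 148–188.

[18] R.A. Moser, G. Tardos, A constructive proof of the general Lovász local lemma, J. ACM 57 (2010), Article 11.

[19] V. Nagarajan, C. Shi, Approximation algorithms for inventory problems with submodular or routing costs, Math. Program. 160 (2016) 225–244.

[20] O. Reingold, L. Trevisan, M. Tulsiani, S. Vadhan, Dense subsets of pseudorandom sets, in: Proc. FOCS, 2008, pp. 76–85.

[21] D.B. Shmoys, É. Tardos, An approximation algorithm for the generalized assignment problem, Math. Program. 62 (1993) 461–474.
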